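# How Many Revisions Reveal a Ranking of Comparisons?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Haret and Wallner's model of preference revision, an agent adapts a chain of $n$ items to a new strict partial order, guided by a hidden ranking of the chain's $n-1$ direct comparisons. We ask how many revisions an observer needs in order to recover this ranking. The observer knows the chain, chooses the inputs and sees the exact results, and each revision starts from the same chain. We show that the answer is $\Theta(\log n)$, with or without ties. If the inputs are submitted in $r\le\log_2(n-1)$ rounds, a randomized observer needs $n^{1/r}$ revisions, up to a factor $O(\log^3 n)$. For rankings without ties, the shortest fixed list of inputs that always succeeds has between $n-2$ and $2n-2$ entries. Inputs that are interval orders, such as chains and weak orders, are much less informative. Of a ranking without ties they reveal only its Cartesian tree, and a deterministic observer needs exactly $n-2$ of them in the worst case to find it.

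## 1 Introduction

An agent who accepts new preference information may have to abandon some of what it preferred before. Haret and Wallner (2021) explain its choice by a second-order attitude. The prior preference is a chain $\pi$, and the agent ranks the *direct comparisons* of $\pi$, those between consecutive items. On receiving a strict partial order $o$, it goes down this ranking and retains what it can without creating a cycle.

The ranking is not observable, but it leaves traces in behavior. For any two direct comparisons, Haret and Wallner construct an input that forces a choice between them. Read as an elicitation method, their construction takes $\binom{n-1}{2}$ revisions, or $O(n\log n)$ if it is used inside a sorting algorithm. Our question is how many revisions are really needed. The question matters to anyone who wants to predict or test such an agent, and one revision can say much more than this construction suggests.

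**Example 1.** Let $\pi=(1,\dots,8)$, and suppose the ranking has no ties. Let $o$ put each of $1,2,5,6$ above each of $3,4,7,8$, and let it also contain $(6,1)$, $(2,5)$, $(8,3)$ and $(4,7)$. This input confirms the direct comparisons $(2,3)$ and $(6,7)$ and reverses $(4,5)$. Two independent choices remain: between $(1,2)$ and $(5,6)$, and between $(3,4)$ and $(7,8)$. If the result is $(6,1,2,5,4,7,8,3)$, we learn that $(1,2)$ wins the first and $(7,8)$ wins the second.

Two difficulties stand between this example and a full answer. Tied comparisons are given up together, so unknown ties can spoil choices that look independent. Also, an input can create exponentially many overlapping conflicts, so lower bounds for sorting do not carry over directly.

**Contributions.** Let $m=n-1$. Throughout, the observer knows $\pi$ and sees the exact revision of $\pi$ by each input it chooses.

- Any ranking, ties included, can be found deterministically with $O(\log m)$ revisions. At least $\log_2(m/3)$ are necessary, even with randomization and without ties (Theorems 1 and 2).
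- In $r$ rounds, at least $r((m/3)^{1/r}-1)$ revisions are necessary. For $r\le\log_2 m$, a randomized observer succeeds with $O(m^{1/r}\log^3 m)$, ties included (Theorems 2 and 3).
- The shortest fixed list that identifies every ranking without ties has between $m-1$ and $2m$ inputs. Haret and Wallner's quadratic list is nevertheless exactly optimal in the average number of comparisons it makes the agent give up (Theorem 4).
- Interval orders reveal precisely the Cartesian tree of a ranking without ties. A deterministic observer restricted to them needs exactly $m-1$ revisions in the worst case to find the tree, and adaptivity does not help (Theorem 5).

The bound for rounds rests on a fact of independent interest. For rankings without ties, the results of any list of revisions are determined by *how often* each direct comparison was given up.

**Related work.** We use the operators of Haret and Wallner (2021; see also 2022), but none of their representation theorems. The operators resemble Nebel's (1994) linear base revision. Booth and Nittka (2008) and Liberatore (2015) reconstruct epistemic states from a given history of revisions, whereas our observer designs the inputs and we count them. Blum, Mansour and Morgenstern (2015) learn a priority order from the outcomes of a greedy allocation, in a mistake-bound model. Kleinberg, Mullainathan and Ugander (2017) learn comparison-based choice functions with $O(n\log n)$ queries, each returning one alternative. We know of no earlier study of the number of revisions needed in the present model.

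Our techniques owe most to parallel sorting. Theorem 1 uses the network of Ajtai, Komlós and Szemerédi (1983). Sorting in $r$ rounds is known to take about $m^{1+1/r}$ pairwise comparisons (Häggkvist and Hell 1981; Alon and Azar 1988). Boppana (1989) derives the lower bound from Manber and Tompa's (1984) count of acyclic orientations. Our Lemma 4 extends that count from pairwise comparisons to arbitrary systems of conflicts.

**Outline.** Section 2 fixes the model, and Section 3 constructs two kinds of informative input. Section 4 gives the logarithmic procedure. Sections 5, 6 and 7 treat bounded rounds, fixed lists and interval orders, respectively. Section 8 concludes.

## 2 Preliminaries

Fix $n\ge3$ and the chain $\pi=(1,\dots,n)$. A pair $(x,y)$ says that item $x$ is preferred to item $y$. The direct comparisons are $e_i=(i,i+1)$, and $\delta=\{e_1,\dots,e_m\}$. We put $h=\lceil\log_2 m\rceil$ and write $R^+$ for the transitive closure of $R$.

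An *input* is a strict partial order $o$ on the items. A set $S\subseteq\delta$ is *feasible* for $o$ if $o\cup S$ has no directed cycle. A *conflict* is an inclusion-minimal infeasible set.

A *ranking* is a total preorder $\le$ on $\delta$, where lower means better. Its equivalence classes $L_1,\dots,L_k$, from best to worst, are its *levels*. It is *linear* if it has no ties. Let $A_0$ be the set of direct comparisons that lie on no cycle of $o\cup\delta$, and put

$$
A_i=\begin{cases}A_{i-1}\cup L_i&\text{if this set is feasible},\\ A_{i-1}&\text{otherwise.}\end{cases}
$$

The *revision of $\pi$ by $o$* is $\pi\triangleright o=(o\cup A_k)^+$. This is the operator that Haret and Wallner obtain from their addition procedure. The members of $K(o,\le)=(\pi\triangleright o)\cap\delta$ are *kept*, and the other direct comparisons are *dropped*. Since $\pi\triangleright o=(o\cup K(o,\le))^+$, seeing the result is the same as seeing the kept set.

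We follow their displayed definition of the cycle-free part $A_0$. One of their examples also puts indirect cycle-free comparisons into the result. Those pairs lie on no cycle and do not depend on the ranking, so that reading changes none of our statements.

**Example 2.** For $n=4$ and $o=\{(2,3),(4,1)\}$, the only conflict is $\{e_1,e_3\}$. If $e_1<e_3$, the result is $(4,1,2,3)$. If $e_3<e_1$, it is $(2,3,4,1)$. If the two are tied, both are dropped.

An *elicitation procedure* submits inputs, sees the revision of $\pi$ by each, and outputs a ranking. It works in *$r$ rounds* if it submits at most $r$ batches of inputs, each chosen using only the results of earlier batches. Its cost is the largest total number of inputs on any run.

Members of $A_0$ never affect feasibility. For a linear ranking we may therefore start from the empty set and accept comparisons one at a time, from best to worst, whenever feasibility allows. The accepted set is a maximal feasible set, so it equals the kept set.

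**Lemma 1.** *Let $c_1<\dots<c_m$ be a linear ranking and $o$ an input. Let $B_t$ be the set accepted from $c_1,\dots,c_t$, with $B_0=\emptyset$.*

*(a) A feasible set $K$ equals $K(o,<)$ if and only if every $e\in\delta\setminus K$ is the worst member of a conflict contained in $K\cup\{e\}$.*

*(b) Exchanging $c_t$ and $c_{t+1}$ in the ranking changes the result if and only if $B_{t-1}\cup\{c_t\}$ and $B_{t-1}\cup\{c_{t+1}\}$ are feasible but their union is not. In that case some conflict within $\{c_1,\dots,c_{t+1}\}$ contains both $c_t$ and $c_{t+1}$.*

*Proof.* (a) A rejected comparison forms a conflict with some comparisons accepted before it. Conversely, suppose $K$ has the stated property, and use induction along the ranking. A member of $K$ is accepted because $K$ is feasible. A nonmember is rejected because the rest of its conflict has already been accepted.

(b) If one of the two comparisons cannot be added to $B_{t-1}$, or if both can be added together, then the two rankings accept the same set after $t+1$ steps. They agree from then on. In the remaining case, whichever comes first is kept and the other is dropped. The infeasible union contains a conflict, which must include both. ∎

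## 3 Two Kinds of Informative Input

We first generalize Example 1. A *matching* is a set of pairwise disjoint two-element sets, which we call *pairs*. Let $M$ be a matching on $\delta$, and let $X$ be the union of its pairs. Two pairs *interfere* if a member of one and a member of the other are consecutive among the members of $X$, listed along $\pi$. A pair is *clean* if each of its members is the only member of $X$ on its level. Under a linear ranking, every pair is clean.

**Lemma 2.** *Suppose $M$ is split into $g$ groups, with no interference inside a group. Then there are $g$ inputs, independent of the ranking, whose results show the better member of every clean pair. Five groups always suffice.*

*Proof.* A pair interferes with at most four others, so greedy coloring gives at most five groups. We construct one input per group.

Deleting $X$ cuts the path $1\to\dots\to n$ into nonempty *segments* of items. Consider a pair $\{e,f\}$ of the group, with $e$ before $f$ along $\pi$. Say $e$ leads from segment $U$ to segment $U'$, and $f$ leads from $W$ to $W'$. Possibly $U'=W$. The *block* of this pair consists of two mutually incomparable chains:

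- $W'$ followed by $U$;
- $U'$ followed by $W$, or just $U'$ if $U'=W$.

Every segment retains its order from $\pi$. Thus $e$ leads from the end of the first chain to the start of the second, and $f$ leads from the end of the second to the start of the first.

The blocks of different pairs in the group are disjoint, since the pairs do not interfere. Make each unused segment a block of its own. List the blocks in any order, and let $o$ consist of the orders inside the blocks, together with all pairs $(x,y)$ where $x$ is in an earlier block than $y$.

Every direct comparison outside $X$ belongs to $o$. Consider a member of $X$ that is not in a pair of the group. Either it joins different blocks, so that it or its reverse is in $o$, or it leads from $U'$ to $W$ within a block, so that it is in $o$. If $S\subseteq\delta$ contains no comparison reversed by $o$, then any cycle of $o\cup S$ stays within a block and needs both members of that block's pair. Hence $S$ is feasible exactly when it contains no reversed comparison and no pair of the group.

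Now let $\{e,f\}$ be a clean pair of the group, with $e$ the better member. All other members of the level of $e$ belong to $o$. When that level is considered, $f$ has not been accepted, since it is worse than $e$ and lies outside $A_0$. The level is therefore accepted. So $e$ is kept and $f$ is dropped. ∎

The second kind of input detects ties. For a nonempty $D\subseteq\delta$, define the *level test*

$$
o_D=\bigl(\{(n,1)\}\cup\{(i+1,i)\mid e_i\in D\}\bigr)^+ .
$$

All its pairs point backwards along $\pi$, so it is a strict partial order.

**Lemma 3.** *For every ranking, $K(o_D,\le)$ is the union of the levels disjoint from $D$.*

*Proof.* The pair $(n,1)$ puts every direct comparison on a cycle, so $A_0=\emptyset$. A set that meets $D$ is infeasible. The generators of $o_D$, together with $\delta\setminus D$, orient the undirected cycle $1,2,\dots,n,1$. This orientation is not a directed cycle, because $D\neq\emptyset$. So the feasible sets are exactly the subsets of $\delta\setminus D$, and the accepted levels are those disjoint from $D$.

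No further direct comparison follows by transitivity. Members of $D$ are reversed. For any other $e_i$, the alternative route from $i$ to $i+1$ around the cycle would have to go from $1$ to $n$, against the pair $(n,1)$. ∎

**Example 3.** Let $n=4$, with levels $\{e_1,e_3\}$ and $\{e_2\}$. For $D=\{e_1\}$ the test is $\{(2,1),(4,1)\}$, and only $e_2$ is kept. The agent could have kept $e_3$ too, and its loss exposes the tie with $e_1$.

## 4 Logarithmically Many Revisions Suffice

We use the following theorem of Ajtai, Komlós and Szemerédi (1983): $k$ elements can be sorted deterministically in $O(\log k)$ steps, each of which compares disjoint pairs of elements.

**Theorem 1.** *A deterministic procedure finds every ranking, ties included, with $O(\log n)$ revisions.*

*Proof.* We first find the levels with $h$ revisions. The method is the familiar bit-by-bit search for a minimum, run in all levels at once. Label $e_i$ by the $h$-bit binary expansion of $i-1$, and let $\mu(e)$ be the least label on the level of $e$.

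Suppose we know the first $j<h$ bits of $\mu(e)$ for every $e$. Let $D$ contain each $f$ whose label begins with the known bits of $\mu(f)$ followed by $0$. This set contains $e_1$, so it is nonempty.

If the next bit of $\mu(e)$ is $0$, then the least-labeled member of the level of $e$ lies in $D$. If it is $1$, then no member of that level lies in $D$, since its label would be below $\mu(e)$. By Lemma 3, the next bit is therefore $1$ exactly when $e$ is kept in the revision by $o_D$. After $h$ tests we know $\mu$, and hence the partition into levels.

Choose one representative from each level. In any matching on the representatives, all pairs are clean. By Lemma 2, each of the $O(\log m)$ steps needed to sort the representatives can be carried out with five revisions. ∎

The constant in this sorting theorem is large. Batcher's (1968) network gives a practical variant with at most $h+5h(h+1)/2$ revisions. If we only wish to confirm a conjectured linear ranking, a constant number is enough.

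**Proposition 1.** *For every linear ranking there is a list of at most ten inputs on which no other linear ranking gives the same results.*

*Proof.* For $c_1<\dots<c_m$, apply Lemma 2 to the matchings $\{\{c_1,c_2\},\{c_3,c_4\},\dots\}$ and $\{\{c_2,c_3\},\{c_4,c_5\},\dots\}$. A linear ranking with the same results puts $c_t$ before $c_{t+1}$ for every $t$. ∎

## 5 Revisions Versus Rounds

A batch of $q$ revisions returns $qm$ bits, one for each input and direct comparison. We show that for linear rankings it carries at most $m\log_2(q+1)$ bits of information, whatever the inputs are. Given inputs $o_1,\dots,o_q$, the *tally* of $e\in\delta$ is the number of these revisions in which $e$ is dropped.

**Lemma 4.** *Two linear rankings that give every direct comparison the same tally give the same result on each $o_i$. Hence, over all linear rankings, a batch of $q$ inputs has at most $(q+1)^m$ possible lists of results.*

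*Proof.* Let the rankings be $<$ and $<'$. Give the $t$-th best comparison under $<$ the weight $2^{m-t}$, and write $\omega(S)$ for the total weight of $S$. Each weight exceeds the sum of all smaller ones. So $K(o_i,<)$ is the unique feasible set of maximum weight for $o_i$. Equal tallies imply

$$
\sum_{i=1}^q\omega(K(o_i,<))=\sum_{i=1}^q\omega(K(o_i,<')).
$$

Each term on the left is at least the corresponding term on the right. The terms are therefore equal, and uniqueness gives $K(o_i,<)=K(o_i,<')$. Finally, each of the $m$ tallies lies in $\{0,\dots,q\}$. ∎

**Theorem 2.** *Suppose a randomized procedure of cost $Q$ works in $r$ rounds and finds each linear ranking with probability at least $1/2$. Then*

$$
Q\ge r\bigl((m/3)^{1/r}-1\bigr)\qquad\text{and}\qquad Q\ge\log_2(m/3).
$$

*Proof.* By averaging, we can fix the random choices so that the procedure is correct on at least $m!/2\ge(m/3)^m$ linear rankings. These must produce different records of results.

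Let $T(r,Q)$ be the maximum of $\prod_{i=1}^r(q_i+1)^m$ over nonnegative integers $q_i$ with sum at most $Q$. There are at most $T(r,Q)$ records, by induction on $r$. Indeed, if the first batch has size $q$, then Lemma 4 bounds their number by $(q+1)^m\,T(r-1,Q-q)\le T(r,Q)$.

The inequality of arithmetic and geometric means gives $T(r,Q)\le(1+Q/r)^{rm}$. Since $q+1\le2^q$, we also have $T(r,Q)\le2^{Qm}$. Comparing these with $(m/3)^m$ proves both claims. ∎

Thus Theorem 1 is optimal up to a constant factor. The first inequality also shows that any procedure of cost $O(\log n)$ needs $\Omega(\log n)$ rounds.

For the upper bound, each round will compare random pairs of levels and extend the information by transitivity. The analysis is a doubling argument of the kind used for rumor spreading (Frieze and Grimmett 1985). It requires no independence within a matching, which lets us use it before the ties are known. Number the levels $1,\dots,k$ from best to worst.

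**Lemma 5.** *Let $P$ be a set of pairs of levels. Let $H$ be a random matching on the levels that contains each pair outside $P$ with probability at least $\rho>0$. For $1\le w\le m$, draw*

$$
12h\,\lceil 24h/(\rho w)\rceil
$$

*independent copies of $H$. With probability at least $1-m^{-4}$, all levels $x,y$ with $y-x\ge w$ are joined by an increasing path whose steps are pairs from $P$ or from the drawn matchings.*

*Proof.* Let $j\ge0$ be the largest integer with $j2^{j+1}<w$, and put $b=2^j$. Then $j+1\le h$, and maximality gives $b\ge w/(4h)$.

Fix $x,y$ with $y-x\ge w$. At least $2bj$ levels lie strictly between them. Choose among these $j$ successive windows $W_1,\dots,W_j$ of $2b$ levels each. Starting from $R_0=\{x\}$, we build the path in $j+1$ stages. Stage $i\le j$ finds a set $R_i\subseteq W_i$ of size $2^i$, each member of which is paired with a member of $R_{i-1}$. The last stage pairs $y$ with a member of $R_j$.

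Divide the copies into $12h$ epochs of length $\ell=\lceil24h/(\rho w)\rceil\ge6/(\rho b)$. We claim that each epoch completes the current stage with probability at least $1/2$, conditional on the past.

For stage $i\le j$, put $a=|R_{i-1}|$, so that $2a\le b$. Mark a member of $W_i$ once it is paired with a member of $R_{i-1}$, starting with the pairs in $P$. While fewer than $2a$ members are marked, at least $b$ are unmarked. Since the next copy is a matching, it marks at most $a$ new members, and at least $\rho ab$ in expectation.

Let $\tau$ count the copies used until the stage or the epoch ends. These copies mark at most $3a$ members in total. Summing conditional expectations gives $\rho ab\,\mathbb E[\tau]\le3a$. So the stage remains incomplete with probability at most $\mathbb E[\tau]/\ell\le1/2$.

In the last stage, either a pair in $P$ already serves, or each copy succeeds with probability at least $\rho|R_j|=\rho b$. The epoch then fails with probability at most $\exp(-6)$. This proves the claim.

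There are at most $h$ stages. By Hoeffding's inequality, the probability of not finishing is at most

$$
\Pr[\mathrm{Bin}(12h,1/2)<h]\le\exp(-25h/6)\le m^{-6}.
$$

A union bound over $x,y$ completes the proof. ∎

**Theorem 3.** *For $1\le r\le\log_2 m$, there is a randomized procedure of cost $O(m^{1/r}\log^3 m)$ that works in $r$ rounds and finds each ranking, ties included, with probability at least $1-1/m$.*

*Proof.* Put $w_i=m^{1-i/r}$. We arrange that, after round $i$, the partition into levels is known, as is the order of any two levels whose numbers differ by at least $w_i$. Since $w_r=1$, this suffices.

Let $\Sigma=\{1,2,4,\dots,2^h\}$. For distinct levels $L,L'$ with $|L|\le|L'|$, call $s\in\Sigma$ their *scale* if $|L'|\le s<2|L'|$. The first round has two parts, submitted together.

*Round 1: finding the levels.* For each $s\in\Sigma$, draw $40h$ independent sets $D$, each containing every direct comparison independently with probability $1/(2s)$. Submit $o_D$ whenever $D\ne\emptyset$. Declare two comparisons tied if every test keeps both or drops both.

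By Lemma 3, a level is never split. At the scale of $L,L'$, the set $D$ misses $L$ with probability at least $1/2$. Independently, it meets $L'$ with probability at least $1-\exp(-1/4)>1/5$. So these levels remain unseparated with probability at most $0.9^{40h}\le m^{-6}$. The partition is correct with probability at least $1-m^{-4}$.

*Round 1: comparing levels.* Generate a matching $M$ on $\delta$ as follows. Choose $s\in\Sigma$ uniformly and put $t=\lceil m/(8s)\rceil$. Draw $x_1,y_1,\dots,x_t,y_t$ independently and uniformly from $\delta$. Retain each pair $\{x_i,y_i\}$ whose members were both drawn only once. The clean pairs of $M$ define a matching $H$ on the levels. Five revisions compare all these pairs, and once the partition is known we can tell which pairs were clean.

Condition on $s$ being the scale of $L,L'$. Let $F_i$ be the event that $x_i\in L$, $y_i\in L'$, and the other $2t-2$ draws avoid $L\cup L'$. These events are disjoint, and each implies $\{L,L'\}\in H$. Since $(2t-2)\cdot2s/m\le1/2$,

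$$
\sum_{i=1}^t\Pr[F_i]\ \ge\ t\,\frac{|L||L'|}{2m^2}\ \ge\ \frac1{32m}.
$$

So Lemma 5 applies with $P=\emptyset$, $\rho=1/(32m(h+1))$ and $w=w_1$. It calls for $O(h^3m^{1/r})$ independent matchings. An increasing path of compared pairs establishes the order of its ends, so round 1 meets its goal with probability at least $1-2m^{-4}$.

*Round $i\ge2$.* Let $P$ contain the pairs of levels whose order has been deduced. If the earlier rounds succeeded, the remaining pairs form a graph of maximum degree less than $2w_{i-1}$. Greedy edge coloring splits it into at most $4w_{i-1}$ matchings. Let $H$ be a uniformly random one of them. Lemma 5 applies with $\rho=1/(4w_{i-1})$ and $w=w_i$, and calls for $O(h^2m^{1/r})$ copies. Each copy takes five revisions, using representatives of the levels. The procedure stops early if no pairs remain or if the degree bound fails.

The total cost is $O((h+r)h^2m^{1/r})$. The probability of failure is at most $(r+1)m^{-4}\le1/m$. ∎

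## 6 Fixed Questionnaires

A *questionnaire* is a fixed list of inputs on which any two distinct linear rankings give different lists of results. Its *loss* is the total number of dropped comparisons, summed over its inputs and averaged over all linear rankings.

Haret and Wallner's choice inducing preferences form a questionnaire. For $1\le k<l\le m$ they are

$$
o_{k,l}=\{(k+1,l),(l+1,k)\},
$$

with the first pair omitted when $l=k+1$. A cycle must use $(l+1,k)$, the only backward pair, and hence both $e_k$ and $e_l$. So $\{e_k,e_l\}$ is the only conflict, and exactly its worse member is dropped. This questionnaire has length and loss $\binom m2$. Its length can be greatly reduced, but its loss cannot be reduced at all.

**Theorem 4.** *Every questionnaire has length at least $m-1$ and loss at least $\binom m2$. There is a questionnaire of length at most $2m$.*

*Proof.* Fix an input $o$, and choose a linear ranking $c_1<\dots<c_m$ uniformly at random. Use the sets $B_t$ of Lemma 1. For $1\le t<u\le m$, let $E(t,u)$ be the event that $B_{t-1}\cup\{c_u\}$ is feasible and $B_t\cup\{c_u\}$ is not.

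Given $c_1,\dots,c_t$, each later $c_u$ is uniform among the remaining comparisons. Hence the probability of $E(t,u)$ is a number $p_t(o)$ independent of $u$. For fixed $u$, the events $E(t,u)$ are disjoint, and each implies that $c_u$ is dropped. Taking $u=m$, and then summing over all $u$, we obtain

$$
\sum_{t=1}^{m-1}p_t(o)\le1,\qquad
\mathbb E\,|\delta\setminus K(o,<)|\ge\sum_{t=1}^{m-1}(m-t)\,p_t(o).
$$

By Lemma 1(b), $E(t,t+1)$ is exactly the event that exchanging $c_t$ and $c_{t+1}$ changes the result on $o$. A questionnaire $o_1,\dots,o_q$ detects every such exchange in every ranking. Therefore $\sum_i p_t(o_i)\ge1$ for each $t$. Summing the first displayed inequality over the inputs gives $q\ge m-1$. Summing the second gives a loss of at least $\sum_t(m-t)=\binom m2$.

For the construction, let $M_s$, for $1\le s\le m$, contain the pairs $\{e_i,e_j\}$ with $i\ne j$ and $i+j\equiv s\pmod m$. These matchings cover all pairs. In $M_s$, the pairs with index sum $s$ are nested within the indices $1,\dots,s-1$. Those with index sum $s+m$ are nested within $s,\dots,m$. Interference occurs only between successive pairs of one nest, and between the outermost pairs of the two nests. The interference graph is thus a path, so two groups suffice. Lemma 2 gives at most $2m$ inputs in total. ∎

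## 7 Revising by Interval Orders

The inputs of Lemma 2 contain two chains with no comparisons between them. Many ordinary statements of preference lack this pattern. An input $o$ is an *interval order* (Fishburn 1970) if

$$
(u,v),(u',v')\in o\quad\text{implies}\quad(u,v')\in o\ \text{ or }\ (u',v)\in o.
$$

Chains and weak orders, on all items or on a subset, are interval orders. We now determine what such inputs reveal. A *run* is a set $\{e_x,\dots,e_{y-1}\}$ with $x<y$.

**Lemma 6.** *Every conflict of an interval order $o$ is a run $\{e_x,\dots,e_{y-1}\}$ with $(y,x)\in o$.*

*Proof.* Let $C$ be a conflict. Choose a nonempty closed walk made of $o$-steps and $C$-steps, with as few $o$-steps as possible. It has at least one, since $\delta$ is acyclic.

Suppose it has two or more. Take successive $o$-steps $(u,v)$ and $(u',v')$, joined by a possibly empty $C$-path from $v$ to $u'$. If $(u,v')\in o$, this pair replaces both steps and the path. If $(u',v)\in o$, this pair closes the path. Either case gives a closed walk with fewer $o$-steps, a contradiction.

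So the walk consists of one step $(y,x)\in o$ and a $C$-path from $x$ to $y$. This path is an infeasible run, and it equals $C$ by minimality. ∎

The *Cartesian tree* of a linear ranking (Vuillemin 1980) has the worst member of $\delta$ at its root. Its subtrees are built recursively from the runs to the left and right of that member. The worst member of any run is the lowest common ancestor of its ends. Hence two linear rankings have the same tree exactly when they agree on the worst member of every run. There are $\binom{2m}{m}/(m+1)\le4^m$ trees, against $m!$ linear rankings.

**Example 4.** The rankings $e_1<e_3<e_2$ and $e_3<e_1<e_2$ have the same tree. The input of Example 2 separates them, but it is not an interval order.

**Theorem 5.** *Two linear rankings give the same result on every interval order if and only if they have the same Cartesian tree. A fixed list of $m-1$ interval orders determines the tree of every linear ranking. Every deterministic procedure that does so using only interval orders has cost at least $m-1$.*

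*Proof.* If the trees agree, then Lemma 6 shows that the rankings agree on the worst member of every conflict. By Lemma 1(a), they have the same kept set. Conversely, for $x<y$ the interval order $\{(y,x)\}$ drops exactly the worst member of $\{e_x,\dots,e_{y-1}\}$. So different trees can be distinguished.

For the fixed list, take

$$
o^{(\ell)}=\{(y,x)\mid y-x\ge\ell\},\qquad \ell=2,\dots,m.
$$

These are interval orders, since $(u-v')+(u'-v)=(u-v)+(u'-v')$. By Lemma 6, the conflicts of $o^{(\ell)}$ are exactly the runs of size $\ell$.

Let $J(e)$ be the longest run whose worst member is $e$, and put $\sigma(e)=|J(e)|$. Every other $f\in J(e)$ has $J(f)\subsetneq J(e)$, because $e$ and the neighbors of the run $J(e)$ are worse than $f$.

If $\ell>\sigma(e)$, then $e$ is the worst member of no conflict, so it is kept. If $\ell=\sigma(e)$, then all other members of $J(e)$ are kept for this reason, so $e$ is dropped. Thus $\sigma(e)$ is the largest $\ell$ at which $e$ is dropped, or $1$ if there is none. The worst member of any run is the one with the largest value of $\sigma$. The results therefore determine the tree.

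For the lower bound, define $c_1<\dots<c_m$ by starting at $e_{\lceil m/2\rceil}$ and extending alternately to the right and to the left. For $1\le t<m$, the set $I_t=\{c_1,\dots,c_{t+1}\}$ is a run with ends $c_t$ and $c_{t+1}$. Exchanging these two in the ranking changes the worst member of $I_t$, and hence the tree.

Execute the procedure on this ranking. For each $t$, some input it submits must detect that exchange, since otherwise it would give the same answer for two different trees. By Lemmas 1(b) and 6, this input has a conflict that is a run within $I_t$ containing both ends. The conflict is therefore $I_t$ itself. The sets $I_t$ are strictly nested, whereas conflicts of one input are incomparable under inclusion. So the $m-1$ values of $t$ require different inputs. ∎

## 8 Conclusion

The ranking behind a preference revision operator can be recovered from $\Theta(\log n)$ revisions, even when it has ties. This efficiency depends on two resources. One is interaction, since $r$ rounds require on the order of $n^{1/r}$ revisions for fixed $r$. The other is the freedom to submit general partial orders. Interval orders reveal only the Cartesian tree of a linear ranking, and a deterministic observer needs $n-2$ of them to find it.

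We have counted revisions and allowed each input to mention all items. Within this model, we leave open the polylogarithmic gap between Theorems 2 and 3 and the factor of two in Theorem 4. We also do not know how long a fixed list must be to identify every ranking *with* ties, without error. Beyond this model, the same question can be asked for partially ordered priors, and for agents whose prior is replaced by the result of each revision.
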